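# A regularization method for variational inequalities in Hilbert spaces endowed with graphs: existence and complexity via the independence number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities whose operator is monotone only along the edges of a graph $G$. No convexity, symmetry or transitivity of $G$ is assumed. On a bounded closed convex subset of a Hilbert space, every bounded continuous operator of this kind has a solution, provided that the independent sets of $G$ are relatively compact. For operators with a Lipschitz derivative, we give a randomized regularization method that is told nothing about $G$. In $\mathbb R^d$, its expected number of evaluations is at most a polynomial in $d$, the smoothness constant and $1/\varepsilon$, multiplied by the independence number of $G$ at a polynomially small scale. The linear dependence on the independence number is optimal. In an arbitrary Hilbert space we obtain a dimension-free bound for such operators, which is polynomial in $1/\varepsilon$ when the independence numbers grow polynomially.

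**Mathematics Subject Classification:** Primary 47H05; 47J20; secondary 47H10; 65H20; 68Q25

**Keywords:** $G$-variational inequality problem; $G$-monotone operator; Independence number; Regularization method; Oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $A:C\to H$, the set $VI(C,A)$ consists of the points $x\in C$ such that

$$\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C. \tag{1}$$

For $T:C\to C$, the set $VI(C,I-T)$ is the fixed-point set $F(T)$.

Let $G=(V(G),E(G))$ be a directed graph containing all loops. Jachymski [1] proved a contraction principle in which the contraction inequality is required only on edges. Tiammee *et al.* [2] studied the corresponding $G$-nonexpansive mappings. Kangtunyakarn [3] introduced the set $G\text{-}VI(C,A)$, defined by imposing (1) only when $(x,y)\in E(G)$. It contains $VI(C,A)$.

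In 2024, Khuangsatung, Singta and Kangtunyakarn [4] proved strong convergence of a regularization method for a $G$-variational inequality and finitely many $G$-nonexpansive mappings. They assume that a solution exists and that $G$ is convex, symmetric and transitive. They also assume Property $G$: every weakly convergent sequence has a subsequence whose terms are joined to the limit. These assumptions force $G$ to be complete. Indeed, $E(G)$ is then an equivalence relation, Property $G$ makes its classes open, and $C$ is connected.

This leaves the question behind the subject open. How many edges may be missing before a variational inequality stops being solvable, or stops being efficiently solvable?

The extreme cases are well understood. For the complete graph, existence is due to Hartman and Stampacchia [5] and Browder [6]. For the graph with only loops, one needs compactness, as in Schauder's theorem. Sadovskii's condensing maps [7] and Browder's semicontractions [8] are classical intermediate classes. Polynomial algorithms are known under the Minty condition and some of its weak forms [9, 10]. When such a condition fails, the algorithm of [10] may return a certificate of failure instead of a solution. Without structure, exponentially many evaluations in the dimension are necessary [11, 12].

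We measure the missing edges by the *independence number* $\alpha_G(\delta)$, the largest size of a $\delta$-separated set containing no edge between distinct points. Our method follows the zeros of

$$\Psi(x,\lambda)=f(x)+\lambda x+\tau(\Gamma x+g) \tag{2}$$

as the regularization parameter $\lambda$ moves towards zero. Here $f$ is a penalized form of $A$, and $\tau(\Gamma x+g)$ is a small Gaussian affine map. The contributions are as follows.

- **Existence.** If $C$ is bounded and independent sets are relatively compact, then (1) is solvable for every bounded continuous operator that is monotone along edges (Theorem 3.1). This contains the Hilbert space theorems of Schauder, Browder and Sadovskii.
- **Complexity.** For operators on $\mathbb R^d$ with a Lipschitz derivative, the expected number of evaluations is $\alpha_G(\delta)$ times a polynomial, with $\delta$ polynomially small. There is also a dimension-free bound (Theorems 3.4 and 3.5). These bounds apply to every such operator, since one may take as edges all pairs on which it is monotone. No Minty solution is required.
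- **Optimality.** The linear dependence on $\alpha_G(\delta)$ cannot be improved (Theorem 4.2).

Following a homotopy path to a fixed point is due to Kellogg, Li and Yorke [13] and to Chow, Mallet-Paret and Yorke [14]. Averaging the cost of a path by integral geometry goes back to Renegar [15] and to Shub and Smale [16]; see also [17]. The row-distance estimate used below is standard in smoothed analysis [18]. For polynomial systems, Bézout's theorem supplies the number of zeros. The new step here is a replacement for that count. The zeros of (2) at a fixed $\lambda$ form an independent set, and on average half of them are well separated. To our knowledge, neither this bound nor Theorem 3.1 has appeared before.

Section 2 collects definitions and lemmas. Section 3 proves the existence and complexity theorems. Section 4 gives an application and the lower bound.

## 2 Preliminaries

We use the following notation.

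- $B_r$ is the closed ball of radius $r$ about $0$, and $P_C$ is the metric projection onto $C$.
- A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$.
- For a matrix $M$ with $d$ rows and at least $d$ columns, $\sigma(M)$ is its $d$-th singular value, $M^\dagger$ is its pseudoinverse, and $\operatorname{vol}M=\sqrt{\det MM^{\mathsf T}}$.
- $\mathcal H^1$ denotes length.

**Definition 2.1** Two points are *adjacent* if an edge joins them in either direction. A set is *independent* if no two distinct points of it are adjacent. The number $\alpha_G(\delta)$ is the supremum of the sizes of the $\delta$-separated independent subsets of $V(G)$. An operator $A$ is *$G$-monotone* if
$$\langle Ax-Ay,x-y\rangle\ge0\quad\text{for all adjacent }x,y.$$

The $G$-inverse strongly monotone operators of [3, 4] are $G$-monotone. So is $I-T$ whenever $T$ is *nonexpansive along edges*, that is, $\|Tx-Ty\|\le\|x-y\|$ for adjacent $x,y$. We never require $T$ to preserve edges.

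**Lemma 2.2** ([5]) *If $K\subset H$ is the convex hull of a nonempty finite set and $A:K\to H$ is continuous, then $VI(K,A)\ne\emptyset$.*

**Lemma 2.3** (Area and coarea formulas [19]) *Let $n\in\{d,d+1\}$, let $\phi:\mathbb R^n\to\mathbb R^d$ be $C^1$, and let $h\ge0$ be Borel. Then*
$$\int_{\mathbb R^n}h\operatorname{vol}(D\phi)\,dz=\int_{\mathbb R^d}\int_{\phi^{-1}(y)}h\,d\mathcal H^{n-d}\,dy,$$
*where $\mathcal H^0$ is counting measure.*

**Lemma 2.4** *Let $h:\mathbb R^d\to\mathbb R^d$ be $\ell$-Lipschitz, and let $h_s(x)$ be its average over $x+B_s$. Then $\|h_s-h\|\le\ell s$ and $\|Dh_s\|\le\ell$, and $Dh_s$ is $(2d\ell/s)$-Lipschitz.*

*Proof* The first bound is immediate. The derivative $Dh_s(x)$ is the average of $Dh$ over $x+B_s$. Two such balls with centres at distance $t\le s$ share a ball of radius $s-t$. Their symmetric difference therefore has relative volume at most $2(1-(1-t/s)^d)\le2dt/s$. ∎

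We also need a quantitative form of the usual predictor–corrector step [20]. Let $\Psi:\mathbb R^{d+1}\to\mathbb R^d$ have a $K$-Lipschitz derivative, and put
$$\sigma(z)=\sigma(D\Psi(z)),\qquad r(z)=\frac{\sigma(z)}{100K}.$$
When $\sigma(z)>0$, let $t(z)$ be the unit vector in $\ker D\Psi(z)$ with $\det\binom{D\Psi(z)}{t(z)^{\mathsf T}}<0$. The set $Z=\{z:\Psi(z)=0,\ \sigma(z)>0\}$ is a one-dimensional $C^1$ manifold, oriented by $t$.

Call $z$ *admissible* if $\sigma(z)>0$ and $\|\Psi(z)\|\le\sigma(z)r(z)/100$. For such $z$, define

$$\tilde z=z+\tfrac12r(z)t(z),\qquad z^+=\tilde z-D\Psi(z)^\dagger\Psi(\tilde z). \tag{3}$$

**Lemma 2.5** *To each admissible $z$ one can assign a point $\hat z\in Z$, with $\|\hat z-z\|\le r(z)/98$, so that the following holds. The point $z^+$ is admissible and $\|z^+-z\|\le r(z)$. A positively oriented arc of $Z$ leads from $\hat z$ to $\widehat{z^+}$ within distance $2r(z)$ of $z$, and along this arc*
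$$\int\sigma^{-1}\,d\mathcal H^1\ge\frac1{250K}.$$

*Proof* Write $M=D\Psi(z)$, and let $\sigma,t,r$ denote the values at $z$. On the cylinder
$$U=\{z+at+w:\ |a|\le r,\ w\perp t,\ \|w\|\le r\}$$
we have $\|D\Psi-M\|\le\sigma/50$. Hence $0.98\sigma\le\sigma(y)\le1.02\sigma$ for $y\in U$.

For $|a|\le r$, the map
$$w\mapsto w-M^\dagger\Psi(z+at+w)=-M^\dagger\big[\Psi(z+at+w)-M(at+w)\big]$$
sends the ball of radius $r$ in $t^\perp$ into itself. It is $\frac1{50}$-Lipschitz in $w$ and in $a$. Its unique fixed point $w(a)$ is therefore continuous in $a$, and $\|w(0)\|\le r/98$. Thus the zeros of $\Psi$ in $U$ form the arc $\{z+at+w(a)\}$. Set $\hat z=z+w(0)$.

For $y\in U$, the map $D\Psi(y)$ is injective on $t^\perp$. So $\det\binom{D\Psi(y)}{t^{\mathsf T}}$ does not vanish on $U$, and it is negative there. It equals $\langle t,t(y)\rangle\det\binom{D\Psi(y)}{t(y)^{\mathsf T}}$. Hence $a$ increases in the positive direction of the arc.

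Since $Mt=0$, we have $\|\Psi(\tilde z)\|\le\sigma r/50$. This gives $\|z^+-\tilde z\|\le r/50$. As $M(z^+-\tilde z)=-\Psi(\tilde z)$, it also gives $\|\Psi(z^+)\|\le\sigma r/2500$. Thus $z^+$ is admissible.

The point $\widehat{z^+}$ is within $r/90$ of $z^+$, so it lies on the same arc, with parameter $a\ge0.48r$. The integral is at least $0.48r/(1.02\sigma)\ge1/(250K)$. ∎

## 3 Main results

We first prove existence and the convergence of regularized solutions to the solution set. Ramsey's theorem is a familiar tool for measures of noncompactness [21]. Inequality (4) below is the classical computation for regularization paths; see [22].

**Theorem 3.1** *Let $C$ be bounded, and let $G$ be a graph on $C$ whose independent sets are relatively compact. Let $A:C\to H$ be bounded, continuous and $G$-monotone. Fix $u\in H$, and put $S_\lambda=VI(C,A+\lambda(I-u))$ for $\lambda>0$. Then:*

(i) *every $S_\lambda$ is nonempty;*

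(ii) *$\bigcup_{\lambda>0}S_\lambda$ is relatively compact;*

(iii) *$VI(C,A)\ne\emptyset$, and $\sup_{x\in S_\lambda}\operatorname{dist}(x,VI(C,A))\to0$ as $\lambda\to0$.*

*Proof* (i) Put $Q=A+\lambda(I-u)$, and let $C_0$ consist of one point of $C$. Using Lemma 2.2, choose successively
$$x_n\in VI(C_n,Q),\qquad y_n=P_C(x_n-Qx_n),\qquad C_{n+1}=\operatorname{conv}(C_n\cup\{y_n\}).$$

We claim that $\{x_n\}$ is totally bounded. Otherwise it has a $\delta$-separated subsequence for some $\delta>0$. No infinite part of this subsequence is independent. By Ramsey's theorem, it has a further subsequence whose terms are pairwise adjacent. We may assume that this one converges weakly to a point $x$.

For indices $n<m$ in it, we have $x_n\in C_m$. Therefore
$$\lambda\delta^2\le\langle Qx_n-Qx_m,x_n-x_m\rangle\le\langle Qx_n,x_n-x_m\rangle.$$
Letting $m\to\infty$ and using $x_n\in VI(C_n,Q)$, we get
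$$\lambda\delta^2\le\langle Qx_n,x_n-x\rangle\le\|Qx_n\|\operatorname{dist}(x,C_n).$$
The right side tends to zero, because $x$ belongs to the closure of the increasing convex union $\bigcup_nC_n$. This contradiction proves the claim.

Take a subsequence with $x_n\to\bar x$. Along it, $y_n\to\bar y=P_C(\bar x-Q\bar x)$. Since $\langle Qx_m,y_n-x_m\rangle\ge0$ for $n<m$, we obtain $\langle Q\bar x,\bar y-\bar x\rangle\ge0$. The projection inequality bounds the same quantity above by $-\|\bar y-\bar x\|^2$. Thus $\bar y=\bar x$, which means $\bar x\in S_\lambda$.

(ii) Suppose that $x\in S_\lambda$ and $y\in S_\mu$ are adjacent. Adding their variational inequalities gives $\langle\lambda(x-u)-\mu(y-u),x-y\rangle\le0$. Equivalently,
$$(\lambda+\mu)\|x-y\|^2+(\lambda-\mu)\big(\|x-u\|^2-\|y-u\|^2\big)\le0.$$
Hence

$$\|x-y\|^2\le\big|\,\|x-u\|^2-\|y-u\|^2\big|. \tag{4}$$

An infinite $\delta$-separated subset of $\bigcup_\lambda S_\lambda$ would have an infinite part on which $\|\cdot-u\|^2$ varies by less than $\delta^2$. By (4), that part would be independent, which is impossible.

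(iii) If $x_n\in S_{\lambda_n}$ and $\lambda_n\to0$, then (ii) provides a norm-convergent subsequence. Its limit belongs to $VI(C,A)$ by continuity. ∎

**Corollary 3.2** *Let $C$ be bounded and let $T:C\to C$ be continuous. Suppose that every infinite separated subset of $C$ contains distinct points $x,y$ with $\|Tx-Ty\|\le\|x-y\|$. Then $F(T)\ne\emptyset$.*

*Proof* Join the pairs that satisfy this inequality, and apply Theorem 3.1 to $I-T$. ∎

The hypothesis holds if $C$ is compact or $T$ is nonexpansive. It also holds if $T$ is condensing for the Kuratowski measure of noncompactness. Indeed, a map that expands all distances in a set cannot decrease the Kuratowski measure of that set. More generally, it suffices that $C$ be a finite union of sets on each of which $T$ is nonexpansive or condensing.

The common-solution problem of [4] is covered as follows.

**Corollary 3.3** *In the setting of Theorem 3.1, let $T_1,\dots,T_N:C\to C$ be continuous and nonexpansive along edges. Put $\Omega=G\text{-}VI(C,A)\cap\bigcap_iF(T_i)$. Suppose that for every $x\in C$ there is $p\in\Omega$ with $(p,x)\in E(G)$. Then the regularized solutions for $\bar A=A+\sum_i(I-T_i)$ exist, and their distance to $\Omega$ tends to zero as $\lambda\to0$.*

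*Proof* By Theorem 3.1, it suffices to show that $VI(C,\bar A)\subset\Omega$. Let $x\in VI(C,\bar A)$, and choose $p$ as above. Then
$$\langle Ax,x-p\rangle\ge\langle Ap,x-p\rangle\ge0,\qquad\langle x-T_ix,x-p\rangle\ge\tfrac12\|x-T_ix\|^2.$$
Since $\langle\bar Ax,x-p\rangle\le0$, every $T_i$ fixes $x$. Thus $\bar Ax=Ax$, and $x\in VI(C,A)$. ∎

We now turn to complexity. The central case is an equation in $\mathbb R^d$.

**Theorem 3.4** *Let $\Lambda\ge1$ and $0<\eta\le1$. Let $f:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $\|Df\|\le\Lambda$ and with $Df$ $\Lambda$-Lipschitz. Suppose that $\langle f(x),x\rangle\ge0$ for $\|x\|\ge2$, and that $f$ is $G$-monotone for a graph $G$ on $B_2$.*

*Then the method below, which does not use $G$, almost surely returns $x\in B_2$ with $\|f(x)\|\le\eta$. Its expected number of evaluations of $f$ and $Df$ is*
$$O\!\left(d^4\Lambda^5\eta^{-5}\;\alpha_G\!\Big(\big(\tfrac{\eta}{400d\Lambda}\big)^2\Big)\right),$$
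*with an absolute implied constant.*

**The method.** Put
$$\lambda_0=\frac\eta{10},\qquad\tau=\frac{\lambda_0^2}{400d\Lambda},\qquad K=\frac{3\Lambda^2}{\lambda_0}.$$

1. Draw $\Gamma\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$ with independent standard normal entries. Repeat until the event $\mathcal E=\{\tau\|(\Gamma,g)\|_F\le\lambda_0/4\}$ occurs. Define $\Psi$ by (2).
2. Starting at $x=0$, iterate $x\mapsto x-\Psi(x,3\Lambda)/(3\Lambda)$ until $z=(x,3\Lambda)$ is admissible.
3. Replace $z=(x,\lambda)$ by $z^+$ from (3) until $\lambda\le2\lambda_0$. Return $P_{B_2}x$.

*Proof* Write $D=Df(x)+\lambda I+\tau\Gamma$, so that $D\Psi=[D,\ x]$. This derivative has Lipschitz constant at most $\Lambda+2\le K$.

*Step 1: the cost is bounded by an integral along the path.* Assume that $\mathcal E$ holds. If $\lambda\ge\lambda_0$ and $\|x\|\ge2$, then $\langle\Psi(x,\lambda),x\rangle>0$. So all zeros with $\lambda\ge\lambda_0$ have $\|x\|<2$.

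For $\lambda\ge2\Lambda$, the map $\Psi(\cdot,\lambda)$ is strongly monotone. It has exactly one zero, and $\det D>0$. These zeros form a ray in $Z$, along which $\lambda$ decreases in the positive direction. The component of $Z$ containing this ray is not compact, so it is homeomorphic to $\mathbb R$.

The map in stage 2 is a $\frac12$-contraction whose fixed point lies in $B_2$. Its iterates stay in $B_3$, and $\sigma\ge\Lambda$ there. Thus stage 2 ends after $O(\log(\Lambda/\lambda_0))$ iterations.

On $R=B_3\times[\lambda_0,4\Lambda]$ we have $\|D\Psi\|\le9\Lambda$, and hence $r\le\lambda_0/(30\Lambda)$. We check that stage 3 stays in $R$. Its first point $z$ has $\hat z$ on the ray, with $\lambda$-coordinate at most $3.5\Lambda$. By Lemma 2.5, all later arcs lie further along the same component, so they also satisfy $\lambda\le3.5\Lambda$. A step from a point of $R$ with $\lambda>2\lambda_0$ produces an arc on which $\lambda>\lambda_0$, and therefore $\|x\|<2$. The new iterate is within $3r$ of this arc and within $r$ of the old iterate, so it lies in $R$.

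The arcs do not overlap. By Lemma 2.5, stage 3 takes at most $250K\,\mathcal I$ steps, where
$$\mathcal I=\int_{Z\cap(B_2\times[\lambda_0,4\Lambda])}\sigma^{-1}\,d\mathcal H^1 .$$

At termination, admissibility gives $\|\Psi(x,\lambda)\|\le\lambda_0$. By (2), $\|f(x)\|\le8\lambda_0$. The final projection moves $x$ by at most $\lambda_0/(10\Lambda)$, so the output has the required accuracy.

*Step 2: the integral is bounded by the number of zeros.* In this step and the next, $(\Gamma,g)$ is not conditioned on $\mathcal E$. Put $\phi(z)=f(x)+\lambda x+\tau\Gamma x$, and let $\pi$ be the density of $-\tau g$.

Fix $z=(x,\lambda)$ with $x\in B_2$. Weight the law of $\Gamma$ by $\pi(\phi(z))$. Let $w(z)$ be the total mass of the resulting measure, and let $\mathbb E_z$ be expectation after normalization. Completing the square shows that, under this law, the rows of $\Gamma$ are independent Gaussian vectors with covariance $(I+xx^{\mathsf T})^{-1}\succeq I/5$.

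A normal variable of variance at least $\tau^2/5$ has mean absolute value at least $\tau/3$, whatever its mean. Hence every row of $D$ has expected distance at least $\tau/3$ from any fixed proper subspace. Let $v_i$ be the volume of $D$ with row $i$ deleted, and $v_{ij}$ the volume with rows $i$ and $j$ deleted. An empty family of rows has volume $1$. Conditioning on the remaining rows gives

$$\mathbb E_zv_i\le\frac3\tau\,\mathbb E_z|\det D|,\qquad\mathbb E_zv_{ij}\le\frac3\tau\,\mathbb E_zv_i. \tag{5}$$

Let $M$ have independent rows, and let $d_i$ be the distance from row $i$ to the span of the others. Then $\|M^\dagger\|_F^2=\sum_id_i^{-2}$, and consequently

$$\frac{\operatorname{vol}M}{\sigma(M)}\le\sum_i\operatorname{vol}(M\text{ without row }i). \tag{6}$$

For $M=[D,\ x]$, expansion of the exterior product of the rows bounds the $i$-th term by $v_i+\sum_{j\ne i}|x_j|v_{ij}$. Interpret the left side of (6) as zero for a matrix of deficient rank. Then (5) and (6) yield

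$$\mathbb E_z\frac{|\det D|}{\sigma(D)}\le\frac{3d}\tau\,\mathbb E_z|\det D|,\qquad
\mathbb E_z\frac{\operatorname{vol}D\Psi}{\sigma(D\Psi)}\le\frac{21d^2}{\tau^2}\,\mathbb E_z|\det D|. \tag{7}$$

Call a zero of $\Psi(\cdot,\lambda)$ *regular* if $\det D\ne0$ there. Let $n(\lambda)$ be the expected number of regular zeros in $B_2$. Apply Lemma 2.3 for fixed $\Gamma$, and then integrate over $\Gamma$. This gives
$$n(\lambda)=\int_{B_2}w(x,\lambda)\,\mathbb E_{(x,\lambda)}|\det D|\,dx<\infty.$$
The same lemma and (7) give

$$\mathbb E\sum_{\text{regular zeros in }B_2}\sigma(D)^{-1}\le\frac{3d}\tau\,n(\lambda), \tag{8}$$

$$\mathbb E\,\mathcal I\le\frac{21d^2}{\tau^2}\int_{\lambda_0}^{4\Lambda}n(\lambda)\,d\lambda. \tag{9}$$

*Step 3: the number of zeros is bounded by the independence number.* Fix $\lambda\ge\lambda_0$. Call a zero in $B_2$ *good* if $\sigma(D)\ge\tau/(6d)$. By (8), the expected number of regular zeros that are not good is at most $n(\lambda)/2$.

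If $x$ is good and $x'$ is another zero, Taylor's formula gives
$$0\ge\frac\tau{6d}\|x-x'\|-\frac\Lambda2\|x-x'\|^2.$$
So the good zeros are $\delta$-separated, where
$$\delta=\frac{\tau}{3d\Lambda}\ge\Big(\frac{\eta}{400d\Lambda}\Big)^2.$$

On $\mathcal E$, the zeros in $B_2$ form an independent set. Indeed, two distinct adjacent zeros would satisfy
$$0=\langle\Psi(x,\lambda)-\Psi(x',\lambda),x-x'\rangle\ge(\lambda-\tau\|\Gamma\|)\|x-x'\|^2>0.$$
Thus there are at most $\alpha_G(\delta)$ good zeros on $\mathcal E$. Outside $\mathcal E$, a volume comparison bounds their number by $(5/\delta)^d$. It follows that

$$\tfrac12n(\lambda)\le\alpha_G(\delta)+\mathbb P(\mathcal E^c)\,(5/\delta)^d. \tag{10}$$

Put $X=\lambda_0/\tau\ge400d$. A standard normal variable $\xi$ satisfies $\mathbb Ee^{\xi^2/4}=\sqrt2$, so $\mathbb P(\mathcal E^c)\le e^{d^2-X^2/64}$. Also $5/\delta\le X^2$. The last term of (10) is therefore at most
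$$e^{d^2+2dX-X^2/64}\le\tfrac12.$$
Hence $n(\lambda)\le3\alpha_G(\delta)$ and $\mathbb P(\mathcal E)\ge\frac12$.

By (9), the expected number of steps conditional on $\mathcal E$ is $O(Kd^2\tau^{-2}\Lambda\,\alpha_G(\delta))$. This is the stated bound. ∎

We next allow constraints and remove the dimension. An *$\varepsilon$-solution* is a point $x\in C$ with
$$\|x-P_C(x-Ax)\|\le\varepsilon.$$
One *evaluation* returns $Ax$ and $DA(x)h$ for chosen $x,h\in H$. Arithmetic is exact, and computations involving only the known set $C$ are not counted.

**Theorem 3.5** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le\frac12$, $L\ge1$ and $C\subset B_1$. Let $A:H\to H$ be Fréchet differentiable, with*
$$\|A0\|\le L,\qquad\|DA(x)\|\le L,\qquad\|DA(x)-DA(y)\|\le L\|x-y\|.$$
*Suppose that $A$ is $G$-monotone for a graph $G$ on $B_2$, and put*
$$\mathcal N(n)=\Big(\frac{nL}\varepsilon\Big)^c\,\alpha_G\!\Big(\Big(\frac\varepsilon{nL}\Big)^c\Big).$$
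*There are randomized methods, given only $C$, $L$ and $\varepsilon$, that return an $\varepsilon$-solution with an expected number of evaluations at most*

(a) *$\mathcal N(d)$, if $\dim H=d<\infty$;*

(b) *$\mathcal N(\mathcal N(1))$, for arbitrary $H$, whenever this number is finite.*

*Proof* Set $\mu=\varepsilon/6$, $\rho=12L^2/\varepsilon$ and
$$Q=A+\mu I+\rho(I-P_C).$$
The operator $Q$ is $2\rho$-Lipschitz and is bounded by $4\rho$ on $B_2$. On adjacent pairs it is $\mu$-strongly monotone.

It suffices to find $x\in B_2$ with $\|Qx\|\le\varepsilon/3$. To see this, put $x'=P_Cx$ and $\nu=\rho(x-x')$. Then $\|\nu\|\le4L$ and $x'=P_C(x'+\nu)$. Therefore
$$\|x'-P_C(x'-Ax')\|\le\|Ax'+\nu\|\le\frac\varepsilon3+2\mu+\frac{4L^2}\rho=\varepsilon.$$

Put $\delta_0=\varepsilon/(8\rho)$, $\beta=\mu\delta_0^2/16$ and $\eta=\beta/2$. Let $V$ be a subspace of dimension $n\ge1$, with orthogonal projection $\Pi$. Let $\tilde P$ be the average of $\Pi P_C|_V$ over balls of radius $\eta/\rho$ in $V$, and define
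$$f=\Pi A+\mu I+\rho(I-\tilde P)\quad\text{on }V.$$

Since $\tilde P$ is nonexpansive, $f$ is monotone along the edges of the induced graph on $V\cap B_2$. Since $\|\tilde P\|\le1$ and $\rho\ge3L$, we have $\langle f(x),x\rangle\ge0$ for $\|x\|\ge2$. By Lemma 2.4, $\|f-\Pi Q\|\le\eta$ on $V$, and Theorem 3.4 applies with $\Lambda=4n\rho^2/\eta$. We obtain

$$x\in V\cap B_2,\qquad\|\Pi Qx\|\le\beta. \tag{11}$$

Each evaluation of $Df$ costs $n$ evaluations of $A$. Thus the expected cost of (11) is at most $(nL/\varepsilon)^{c'}\alpha_G((\varepsilon/nL)^{c'})$ for an absolute constant $c'$. Taking $V=H$ proves (a).

For (b), start with $V_0=\{0\}$ and $x_0=0$. Given $V_n$, with projection $\Pi_n$, let $x_n$ satisfy (11). Stop if $\|Qx_n\|\le\varepsilon/3$. Otherwise let $e_n$ be the unit vector in the direction of $(I-\Pi_n)Qx_n$, and put $V_{n+1}=V_n+\mathbb Re_n$. The vectors $e_n$ are orthonormal.

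Suppose that the method has not stopped at $x_0,\dots,x_{N-1}$. For $n<m<N$ we have $Qx_n\in V_m$. Hence
$$\|Qx_n-Qx_m\|\ge\varepsilon/3-\beta\ge\varepsilon/4,$$
and so $\|x_n-x_m\|\ge\delta_0$. If these two points are adjacent, then (11) and $e_n\perp x_n$ give
$$\mu\delta_0^2\le\langle Qx_n-Qx_m,x_n-x_m\rangle\le8\beta+4\rho\,|\langle e_n,x_m\rangle|.$$
It follows that $|\langle e_n,x_m\rangle|\ge\kappa:=\mu\delta_0^2/(8\rho)$.

By Bessel's inequality, each $x_m$ has at most $4/\kappa^2$ earlier neighbours. Greedy colouring splits the points into at most $1+4/\kappa^2$ independent sets, each of them $\delta_0$-separated. Therefore
$$N\le(1+4/\kappa^2)\,\alpha_G(\delta_0)\le\mathcal N(1)$$
if $c$ is large enough. Summing the costs of (11) over $n\le\mathcal N(1)$ proves (b). ∎

**Corollary 3.6** *Let $L\ge1$ and $0<\varepsilon\le1$. Let $T:\mathbb R^d\to B_1$ be $C^1$, with $\|DT\|\le L$ and with $DT$ $L$-Lipschitz. Let $k$ be the largest size of an $(\varepsilon/800dL)^2$-separated subset of $B_2$ on which $T$ strictly increases all distances. Then a point with $\|x-Tx\|\le\varepsilon$ can be found with an expected number $O(d^4L^5\varepsilon^{-5}k)$ of evaluations of $T$ and $DT$.*

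*Proof* Apply Theorem 3.4 to $f=I-T$, with $\Lambda=2L$ and the graph of Corollary 3.2. ∎

In this corollary each step needs only linear algebra with a $d\times(d+1)$ matrix.

*Remark 1* The scope of these results is as follows.

1. The exponents have not been optimized. For monotone operators, specialized methods are much faster.
2. The bound on $N$ in part (b) uses only Lipschitz continuity, but Theorem 3.4 uses the Lipschitz derivative. We do not know whether its conclusion holds for operators that are merely Lipschitz.
3. Theorem 3.1 gives convergence to the solution set. It does not assert convergence to a single point, and it does not concern the Halpern-type recursion of [4].

## 4 Examples and a lower bound

We first apply the method to a monotone problem with a hidden low-dimensional perturbation.

*Example 4.1* Let $A$, $C$, $L$ and $\varepsilon$ satisfy the assumptions of Theorem 3.5 other than $G$-monotonicity. Suppose that $A=A_0+A_1$, where $A_0$ is monotone. Suppose also that, for some $a,m\ge1$ and all $0<s\le1$, the set $A_1(B_2)$ can be covered by $(a/s)^m$ balls of radius $s$. For instance, $A_1$ may be a Lipschitz function of $m$ unknown Lipschitz functionals.

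Then, without knowledge of the decomposition, an $\varepsilon$-solution can be found with an expected number of evaluations at most
$$(adL/\varepsilon)^{O(m)}\ \text{ in }\mathbb R^d,\qquad(aL/\varepsilon)^{O(m^2)}\ \text{ in any Hilbert space}.$$

*Solution.* Let $G$ join the pairs in $B_2$ on which $A+\frac\varepsilon2I$ is monotone. Nonadjacent points satisfy $\|A_1x-A_1y\|>\frac\varepsilon2\|x-y\|$. Hence
$$\alpha_G(\delta)\le\Big(\frac{4a}{\varepsilon\delta}\Big)^m\qquad(0<\delta\le1).$$
Apply Theorem 3.5 to $A+\frac\varepsilon2I$ with tolerance $\varepsilon/2$. The result is an $\varepsilon$-solution for $A$. ∎

This class is not covered by the Minty condition. Already $Ax=-x$ on $[-1,1]$ has no point $p$ with $\langle Ax,x-p\rangle\ge0$ for all $x$.

We finish by showing that the dependence on the independence number is optimal. The construction adapts the hidden path of [11], its encoding by nearly orthogonal vectors [12], and the fixed-point-free maps of Lin and Sternfeld [23]. We need, in addition, smoothness and a bound on independent sets.

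**Theorem 4.2** *There is an absolute constant $c_1$ such that, for every integer $k\ge60$, there are $d\le c_1\log k$ and a finite family of pairs $(A,G)$ with the following properties.*

(i) *Each pair satisfies the assumptions of Theorem 3.5 with $H=\mathbb R^d$, $C=B_1$ and $L=c_1d$. Moreover,*
$$\alpha_G(\delta)\le(k+1)(3/\delta)^6\qquad(0<\delta\le1).$$

(ii) *Every randomized method using at most $k/20$ evaluations has, on some member of the family, probability at most $1/3$ of returning a $\frac1{200}$-solution.*

*Proof* Choose $k+1$ unit vectors in dimension $d=O(\log k)$ whose pairwise inner products have absolute value at most $1/200$. Independent random unit vectors have this property with positive probability. These vectors are known to the method. Fix one of them as $v_0$, and list the others in a uniformly random hidden order $v_1,\dots,v_k$.

*Step 1: the mapping.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. For $0\le s\le1$, put $e(i+s)=(1-s)e_i+se_{i+1}$. Define
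$$b_i(x)=\Big(\langle x,v_i\rangle-\max_{|j-i|\ge2}\langle x,v_j\rangle-\tfrac1{100}\Big)^+.$$
The support of $b(x)$ lies in two consecutive indices. Thus $b=\varrho\,e(t)$, where $\varrho=\|b\|_1$ and $t\in[0,k]$; take $t=0$ if $b=0$.

Write $[\,\cdot\,]$ for truncation to $[0,k]$, and set
$$\Phi(b)=\begin{cases}(1-2\varrho)e_0+2\varrho\,e([t-1]),&\varrho\le\frac12,\\[2pt] e\big([\,t+\min\{1,8\varrho-5\}\,]\big),&\varrho\ge\frac12,\end{cases}
\qquad T_0x=\sum_i\Phi(b(x))_i\,v_i .$$

The map $b$ is $8$-Lipschitz into $\ell_1$. The first formula for $\Phi$ is affine in $b$. The second is Lipschitz in $\ell_1$, because
$$\min\{|t-t'|,1\}\le\|e(t)-e(t')\|_1\le2\min\{|t-t'|,1\}.$$
The two formulas agree at $\varrho=\frac12$. Hence $T_0:\mathbb R^d\to B_1$ has an absolute Lipschitz constant $\ell\ge1$.

Let $T$ be the average of $T_0$ over balls of radius $1/(400\ell)$. Put $A=I-T$, and join $x,y\in B_2$ when $\|Tx-Ty\|\le\|x-y\|$. Lemma 2.4 gives the required smoothness, together with $\|T-T_0\|\le1/400$.

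*Step 2: locality and independent sets.* Given $x$, let $v_{i^*}$ maximize $\langle x,\cdot\rangle$ among the chosen vectors. Break ties by a rule that does not use the hidden order. If $\|y-x\|<1/200$, then $b(y)$ is supported in $\{i^*-1,i^*,i^*+1\}$.

Therefore $T$ is determined near $x$ by the predecessors and successors of the vectors with these three indices. Also
$$Tx\in\operatorname{conv}\big(\{v_0\}\cup\{v_j:|j-i^*|\le2\}\big).$$
So the range of $T$ lies in the unit balls of $k+1$ subspaces of dimension at most six. An independent $\delta$-separated set is mapped injectively onto a $\delta$-separated set. A volume comparison proves (i).

*Step 3: approximate solutions reveal the end of the path.* Let $x$ be a $\frac1{200}$-solution. Since $Tx\in B_1$, we have $\|x-T_0x\|\le1/100$. Put $b=b(x)$ and $q=\Phi(b)$. Then $q$ is a probability vector, and $|\langle x,v_i\rangle-q_i|\le0.015$ for all $i$. With $\zeta=0.04$, this gives

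$$\Big|\,b_i-\big(q_i-\max_{|j-i|\ge2}q_j\big)^+\Big|\le\zeta\quad\text{for all }i. \tag{12}$$

Suppose first that $\varrho<\frac12$. If $t\le1$, then $q=e_0$, and (12) gives $b_0\ge0.96$, a contradiction. Otherwise write $t=i+s$ with $i\ge1$ and $0<s\le1$. Here $q_{i+1}=0$ and $q_i=2\varrho s$. By (12),
$$\varrho s\le\zeta,\qquad\varrho(1-s)\le3\zeta.$$
Thus $\varrho\le0.16$. It follows that $q_0\ge0.68$ and that all other coordinates of $q$ are at most $0.32$. Now (12) gives $b_0>0$, which contradicts $t>1$.

Hence $\varrho\ge\frac12$. In this case $q$ is supported in two consecutive indices, so (12) says that $\|b-q\|_\infty\le\zeta$. Consequently $|\varrho-1|\le4\zeta$, and $q=e([t+1])$. If $t\le k-1$, we would have
$$\tfrac12\le\|e(t)-e(t+1)\|_\infty\le5\zeta,$$
which is false. Therefore $b_k>0$, and $i^*\in\{k-1,k\}$.

*Step 4: counting queries.* A *neighbour query* reveals the predecessor and successor of a chosen vector in the hidden order. By Step 2, three such queries simulate one evaluation. By Step 3, three more turn a $\frac1{200}$-solution into a query at $v_k$. The total is at most $3k/20+3\le k/5$.

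After $j$ neighbour queries that miss $v_k$, the revealed links form disjoint path fragments, counting isolated vectors as fragments. At least $k-2j$ fragments do not contain $v_0$. Conditional on the answers, their order is uniform. So the next query hits $v_k$ with probability at most $1/(k-2j)$.

The total probability of success is at most $(k/5)/(3k/5)=1/3$. This bound holds on average over the hidden order, and hence for some order. ∎

*Remark 2* For the family in Theorem 4.2, Theorem 3.5(a) uses $k(\log k)^{O(1)}$ evaluations in expectation, while every method needs $\Omega(k)$. In particular, the factor $\alpha_G$ in Theorem 3.5(a) cannot be replaced by $\alpha_G^{\theta}$ for any $\theta<1$, even if the constant $c$ is increased.
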